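# The Price of Unknown Node-Dependent Aggregation in Sensor Selection: Tight Exponents for Single Selections and Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors are often selected from pairwise coverage values, without knowing how these values combine. Bar-Noy et al. showed that greedy selection under a wrong aggregation rule can lose a factor of order $\sqrt n$ on $n$ nodes, and asked what can be guaranteed when the rule is unknown. We answer this when every node has its own unknown rule: any monotone submodular function of the multiset of incoming values that returns a lone value unchanged. Let $k$ be the largest number of sensors the budget allows. One selection, computed in polynomial time, is within $O(\sqrt k)$ of optimal for all rules simultaneously. It is within $O(n^{1/4})$ if the costs or the node weights are uniform. Both bounds are optimal in the worst case. A precomputed portfolio does polynomially better. For $1\le h\le k$, we construct $(n+1)^h+1$ selections, one of which is always within $O((k/h)^{1/3})$ of optimal. This bound assumes that halving the pairwise values at most halves coverage, and it grows by a factor $\log^{1/3}(2k/h)$ otherwise. For $k\le\sqrt n$ we prove that $n^h$ selections can lose $\Omega((k/h)^{1/3})$, and that $n/k^2$ selections can still lose $\Omega(\sqrt k)$. The lower bounds use only the MAX and SUM rules.

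## I. INTRODUCTION

A sensor network can often afford to operate only a few of its sensors, and must infer the remaining readings from them. The information most readily available for choosing these sensors is pairwise: how well one sensor, on its own, covers another. What several sensors achieve together is harder to measure, so it is usually postulated. The standard postulates are that only the best sensor counts (*max*), that contributions add up (*sum*), or that sensors succeed independently (*prob*).

Bar-Noy, Johnson, Naghibolhosseini, Rawitz and Shamoun [1] measured the cost of a wrong postulate. With unit costs and weights, confusing max with either of the other rules costs greedy selection a factor $\Theta(\sqrt n)$. With arbitrary node weights it can cost $n/2$. They proposed a hybrid that alternates between max and sum, and showed that another submodular rule makes it lose $\Omega(n^{1/4})$. They left open what can be guaranteed when the rule is unknown, and what happens with arbitrary costs.

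We study these questions without assuming that the nodes share a rule. The sensors around one location may all report the same thing, while those around another complement each other, and pairwise values do not distinguish the two situations. We therefore let an adversary choose a rule for each node after seeing our selection. Even with only max and sum available, there are $2^n$ possible objectives, so the budget cannot be divided among them. In this setting the hybrid loses $\Omega(\sqrt n)$ (Theorem V.4).

We also consider preparing a *portfolio* of $L$ selections in advance and using the best one once the rules are known. This is a natural response when the rules change over time. The *price* of a portfolio is the worst ratio between the optimum and the value of its best member. Table I gives the best price that can be guaranteed.

**TABLE I. Optimal price with unit costs and weights**

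| Portfolio size $L$ | Budget $k\le\sqrt n$ | Worst budget |
|---|---|---|
| $1$ | $\Theta(\sqrt k)$ | $\Theta(n^{1/4})$ |
| at most $n/k^2$ | $\Theta(\sqrt k)$ | |
| from $n+3$ to $n^{O(1)}$ | $\Theta(k^{1/3})$ † | $n^{1/5}$, up to logarithmic factors |
| $n^h$, $2\le h\le k$ | $\Theta((k/h)^{1/3})$ † | |

† For *regular* rules (Section III), which include max, sum and prob. For all rules, the upper bound is larger by the cube root of a logarithm.

The upper bounds are deterministic and take polynomial time per selection. Those in terms of $k$ allow arbitrary costs and weights. Those in terms of $n$ allow either costs or weights to be arbitrary. When both are arbitrary, the optimal price of one selection is $\Theta(\sqrt n)$.

The exponents arise as follows. If we aim for price $\alpha$, a node causes trouble only when the optimum has more than $\alpha$ times as many good sensors there as we do. One balanced selection handles the nodes at which the optimum has at most $\alpha^2$ such sensors, which gives $\alpha=\sqrt k$. A portfolio can also guess a sample of the optimum. A sample of rate $\alpha^{-3}$ detects each larger concentration with probability $\Omega(1/\alpha)$, and this turns out to suffice, even though most detections may be false alarms.

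Section II reviews earlier work and Section III defines the problem. Section IV develops the tools. Sections V and VI treat single selections and portfolios, and Section VII concludes.

## II. RELATED WORK

When a monotone submodular objective is known, greedy selection is within $\frac e{e-1}$ of optimal under unit costs [2], and a modification achieves this under arbitrary costs [3]. Restricted access is much weaker. Downie et al. [4] show that values of sets of size at most $t$ cannot guarantee more than a $t/k$ fraction of the optimum. Balkanski et al. [5] rule out constant factors from random samples. The closest work is [1], whose graph model we use. It gives no guarantee for an unknown rule beyond the factor $\min\{k,n/k\}\le\sqrt n$ implicit in its general upper bound.

Simultaneous approximation and portfolios have been studied for symmetric norms of a cost vector [6], [7], and universal families of sets for unconstrained submodular maximization [8]. For symmetric norms, polynomially many solutions give a constant factor [7]. Our lower bounds show that this fails when each node has its own rule.

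Aggregating incoming values also appears in committee elections [9]. Lackner and Skowron [10] compare approval-based rules with the sum and max objectives. In particular, they show that proportional approval voting loses a factor of order $\sqrt k$ for sum.

Several of our ingredients have precedents. Lemma IV.2 uses the standard existence argument for variational inequalities. Its role is similar to that of stable lotteries [11] in the square-root bound on voting distortion [12], and of the undominated sets of [13]. Lemma IV.3 uses pipage rounding [14] with a pessimistic estimator, as in [15]. Enumerating a small sample of the optimum is the exhaustive sampling of [16], and concentrating on the neighborhood of a guessed vertex is familiar from the dense $k$-subgraph problem [17]. To our knowledge, the bounds in Table I are new.

## III. PROBLEM FORMULATION

An instance has nodes $V=\{1,\dots,n\}$ with weights $w_i>0$ and costs $c_i>0$, and a budget $B$. The edge weight $w_{ji}\in[0,1]$ is the coverage of $i$ by $j$ alone, and $w_{ii}=1$. A set is *feasible* if its cost is at most $B$. Let $k\ge1$ be the largest size of a feasible set. With unit costs we take $B=k$. Write $w(V)=\sum_iw_i$.

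A *rule* is a function $g$ from finite multisets of numbers in $[0,1]$ to $[0,1]$ such that:

- **(R1)** $g(\emptyset)=0$ and $g(\{x\})=x$.
- **(R2)** Adding an element or increasing an element does not decrease $g$.
- **(R3)** If $X\subseteq Y$, then adding an element to $Y$ gains no more than adding it to $X$.

A rule is *regular* if halving all elements leaves at least half of the value. The three standard rules are regular:
$$g_{max}(X)=\max_{x\in X}x,\qquad g_{sum}(X)=\min\Big\{1,\sum_{x\in X}x\Big\},\qquad g_{prob}(X)=1-\prod_{x\in X}(1-x).$$
Every rule is subadditive and lies between $g_{max}$ and $g_{sum}$.

A *profile* $g=(g_1,\dots,g_n)$ assigns a rule to each node. We write $g_i(S)$ for the value of $g_i$ on the multiset $\{w_{ji}:j\in S\}$, and put
$$W_g(S)=\sum_iw_i\,g_i(S).$$
Let $OPT_g$ be the maximum of $W_g$ over feasible sets. Let $W_{max}$ be the objective when every node uses max, so that $W_{max}\le W_g$.

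**Definition III.1.** A *portfolio* is a nonempty family $\mathcal S$ of feasible sets. Its *price* is
$$\sup_g\ \frac{OPT_g}{\max_{S\in\mathcal S}W_g(S)}.$$
The price of a selection $S$ is the price of $\{S\}$. The price *for regular rules* restricts the supremum to profiles of regular rules.

A rule sees the incoming values but not the identities of the sensors. Without some such restriction, pairwise values cannot improve on the factor $k$ [4].

## IV. PROBLEM ANALYSIS

This section reduces the problem to a counting condition that does not mention the rules.

Let $U=\{j:c_j\le B/2\}$. Let $v^*$ be the best feasible single node and $W^*$ its value. By (R1), neither depends on the profile. A feasible set contains at most one node outside $U$, so for every $g$,
$$OPT_g\le W^*+W_g(O)\quad\text{for some feasible }O\subseteq U.\tag{1}$$
If $U$ is empty then $\{v^*\}$ is optimal, so assume it is not. Let
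$$P=\Big\{y\in[0,1]^U:\sum_jc_jy_j\le B\Big\}.$$
We identify sets and multisets of nodes with their multiplicity vectors. For $y\in\mathbb R^U_{\ge0}$ define
$$y[i,\theta]=\sum_{a\in U:\,w_{ai}\ge\theta}y_a,\qquad y_{ij}=y[i,w_{ji}],\qquad u_{ij}=w_iw_{ji}.$$
Thus $S_{ij}$ counts the sensors of $S$ that cover $i$ at least as well as $j$ does. Define also
$$F(y)=\sum_iw_i\int_0^1\min\{1,y[i,\theta]\}\,d\theta.$$
This function is monotone and concave, and it equals $W_{max}$ on sets. A linear program finds a maximizer $y^*$ of $F$ over $P$. Put $C=F(y^*)$.

We use two families of nonincreasing convex functions on $[0,\infty)$:
$$\tau_\lambda(x)=\max\{0,\,2-x/\lambda\},\qquad \psi_{a,J}=\sum_{s=0}^J\frac{\tau_{2^sa}}{2^sa}.$$
Their integrals are $2\lambda$ and $2(J+1)$, and $\tau_\lambda\ge1$ on $[0,\lambda]$. Taking the term with $D\le2^sa<2D$ gives
$$\psi_{a,J}(x)\ge\frac1{2D}\qquad\text{if }x\le D\text{ and }a\le D\le2^Ja.\tag{2}$$
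Only terms with $2^s>x/2$ contribute to $\psi_{1,J}(x)$, so $\psi_{1,J}(x)\le\min\{4,8/x\}$.

**Lemma IV.1.** Let $\psi\ge0$ be nonincreasing with $I=\int_0^\infty\psi$, and let $y\in\mathbb R_{\ge0}^U$.

(a) For every $i$, $\sum_jy_j\psi(y_{ij})\le I$.

(b) $\sum_{i,j}u_{ij}y_j\psi(y_{ij})\le\max\{I,\psi(0)\}\,F(y)$.

(c) If $\psi=\psi_{1,J}$ and all positive edge weights are powers of two, the sum in (b) is at most $16F(y)$.

*Proof:* Fix $i$ and $\theta$. List the nodes $j$ with $w_{ji}\ge\theta$ in nonincreasing order of $w_{ji}$, and let $Y_p$ be the sum of the first $p$ coordinates of $y$ in this order. The $p$-th node has $y_{ij}\ge Y_p$, so $y_j\psi(y_{ij})\le\int_{Y_{p-1}}^{Y_p}\psi$. Hence
$$\sum_{j:\,w_{ji}\ge\theta}y_j\psi(y_{ij})\le\min\{I,\ \psi(0)\,y[i,\theta]\}.$$
Setting $\theta=0$ gives (a). Integrating over $\theta$ and summing with weights $w_i$ gives (b).

For (c), the nodes with $w_{ji}=\theta>0$ contribute at most
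$$8w_i\theta\min\{1,y[i,\theta]\}=16w_i\int_{\theta/2}^{\theta}\min\{1,y[i,\theta']\}\,d\theta'.$$
These intervals do not overlap for distinct powers of two. ∎

The next lemma finds a fractional selection that leaves little unmet demand for any feasible set.

**Lemma IV.2.** For $j\in U$, let $G_j(y)$ be a given nonnegative combination of polynomially many terms $\tau_\lambda(y_{ij})$. Suppose $\sum_jy_jG_j(y)\le R$ for all $y\in P$. Then a linear program finds $y\in P$ such that
$$\sum_{j\in O}G_j(y)\le R\quad\text{for every feasible }O\subseteq U.$$

*Proof:* The map sending $y$ to the Euclidean projection of $y+G(y)$ onto $P$ is continuous. By Brouwer's theorem it has a fixed point. At that point, $\langle G(y),z-y\rangle\le0$ for all $z\in P$. Therefore
$$\min_{y\in P}\max_{z\in P}\langle G(y),z\rangle\le R.$$
By duality, the left side is the minimum of $B\mu+\sum_j\nu_j$ subject to $y\in P$, $\mu,\nu\ge0$ and $c_j\mu+\nu_j\ge G_j(y)$. One auxiliary variable per term makes these constraints linear. ∎

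Rounding must be done once, before the rules are known.

**Lemma IV.3.** Given $y$ with $2y\in P$, one can find in polynomial time a feasible set $S=S(y)\subseteq U$ with
$$F(y)+\sum_{(i,j):\,S_{ij}<y_{ij}/4}u_{ij}y_j\le8W_{max}(S).$$

*Proof:* Keep $y$ fixed and consider the submodular function
$$\Lambda(S)=8W_{max}(S)-\sum_{i,j}u_{ij}y_j\,2^{\lfloor y_{ij}/4\rfloor-S_{ij}}.$$
It suffices to find a feasible $S$ with $\Lambda(S)\ge F(y)$.

Include each $j$ independently with probability $y_j$. Since $1-e^{-x}\ge(1-1/e)\min\{1,x\}$, we have $\mathbb EW_{max}(S)\ge(1-1/e)F(y)$. Also $\mathbb E2^{-S_{ij}}\le e^{-y_{ij}/2}$. By Lemma IV.1(b) with $\psi(x)=e^{-x/4}$, the subtracted sum has expectation at most $4F(y)$. Thus $\mathbb E\Lambda(S)\ge F(y)$.

This expectation is an efficiently computable multilinear function of the inclusion probabilities. By submodularity, it is convex along any direction that raises one probability and lowers another. While two probabilities are fractional, move along such a direction, keeping the expected cost fixed, to the better endpoint. Round the last fractional probability, if there is one, to its better endpoint. The expectation never decreases, and the final cost is at most $B/2+B/2$. ∎

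Fix $O\subseteq U$, a number $\beta\ge1$, and a random vector $y$ with finitely many values and $2y\in P$. Call a pair $(i,j)\in V\times O$ *matched* if
$$\mathbb E\min\{y_{ij},O_{ij}\}\ge O_{ij}/\beta.$$
The *deficit* is
$$\Delta=\sum_iw_i\min\Big\{1,\sum_{j\in O:\,(i,j)\text{ unmatched}}w_{ji}\Big\}.$$

**Lemma IV.4.** For every profile $g$,
$$W_g(O)\le24\beta\;\mathbb E\,W_g(S(y))+\Delta.$$

*Proof:* Fix $i$, and let $\theta_1\ge\dots\ge\theta_m$ be the edge weights of its matched pairs. Put
$$\gamma_p=g_i(\{\theta_1,\dots,\theta_p\})-g_i(\{\theta_1,\dots,\theta_{p-1}\}),\qquad\gamma_{m+1}=0.$$
For $p<m$, (R3) shows that $\gamma_{p+1}$ is at most the gain from adding $\theta_{p+1}$ to the first $p-1$ weights. By (R2), that gain is at most $\gamma_p$. So the sequence $\gamma_p$ is nonnegative and nonincreasing. Writing $p'=\lceil p/2\rceil$, define
$$\Phi_i(z)=\sum_{p=1}^m(\gamma_p-\gamma_{p+1})\min\{p',z[i,\theta_{p'}]\}.$$
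We claim that, for all sets $S\subseteq U$ and vectors $z\ge0$,
$$\mathbb E\Phi_i(y)\ge\frac1{2\beta}\sum_p\gamma_p,\qquad\Phi_i(S)\le g_i(S),\qquad\Phi_i(z)\le\sum_jz_jw_{ji}.\tag{3}$$

For the first inequality, $p'\le O[i,\theta_{p'}]$, so the matching condition gives
$$\mathbb E\min\{p',y[i,\theta_{p'}]\}\ge p'/\beta\ge p/(2\beta).$$
Now use $\sum_pp(\gamma_p-\gamma_{p+1})=\sum_p\gamma_p$.

For the second, let $b_0=0$ and $b_p=\min\{b_{p-1}+1,S[i,\theta_p]\}$. Each increment is $0$ or $1$. Let $K$ be the set of indices at which it is $1$. For $p\in K$, the $b_p$-th heaviest edge from $S$ to $i$ has weight at least $\theta_p$. By (R2) and then (R3),
$$g_i(S)\ge g_i(\{\theta_p:p\in K\})\ge\sum_{p\in K}\gamma_p=\sum_p(\gamma_p-\gamma_{p+1})\,b_p.$$
Unrolling the recursion shows that $b_p$ is the minimum of $p$ and the numbers $S[i,\theta_q]+p-q$ for $1\le q\le p$. These numbers are at least $p'$ when $q<p'$, and at least $S[i,\theta_{p'}]$ otherwise. This proves the second inequality.

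For the third, replace each minimum in $\Phi_i(z)$ by its second argument. In the resulting linear function, the coefficient of $z_j$ is $\Phi_i(\{j\})\le g_i(\{j\})=w_{ji}$.

Now fix a value of $y$ and let $S=S(y)$. For this $i$, write $y=y'+y''$, where $y''$ keeps the coordinates $j$ with $S_{ij}<y_{ij}/4$. We have $y'[i,\theta]\le4S[i,\theta]$ for every $\theta$. Indeed, if the left side is positive, let $j$ have the lightest edge contributing to it. Then
$$y'[i,\theta]\le y_{ij}\le4S_{ij}\le4S[i,\theta].$$
By (3),
$$\Phi_i(y)\le\Phi_i(y')+\Phi_i(y'')\le4g_i(S)+\sum_jy''_jw_{ji}.$$
Summing with weights $w_i$ and applying Lemma IV.3 gives $\sum_iw_i\Phi_i(y)\le12W_g(S)$.

Finally, by subadditivity, $g_i(O)$ is at most $\sum_p\gamma_p$ plus the value of $g_{sum}$ on the unmatched weights. The first inequality of (3) completes the proof. ∎

## V. PRICE OF A SINGLE SELECTION

### A. Upper Bounds

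For any $\alpha\ge1$, Lemmas IV.1(b) and IV.2 give a vector $y^1\in P$ such that
$$\sum_i\sum_{j\in O}u_{ij}\tau_\alpha(y^1_{ij})\le2\alpha C\quad\text{for every feasible }O\subseteq U.\tag{4}$$

**Theorem V.1.** For arbitrary costs and weights, a selection of price $O(\sqrt k)$ can be computed in polynomial time. If the costs are unit or the node weights are unit, the price can be made
$$O\Big(\min\Big\{\sqrt k,\ \sqrt{(n/k)\log(2+k^2/n)}\Big\}\Big)=O(n^{1/4}).$$

*Proof:* For each bound we choose $\alpha$ and a vector $z\in P$. We then apply Lemma IV.4 to $y=(y^*+z)/4$ with $\beta=4\alpha$. Every unmatched pair has $z_{ij}<O_{ij}/\alpha$. We will show that every feasible $O\subseteq U$ satisfies
$$\Delta\le6\alpha C\qquad\text{and}\qquad W_g(O)\le\alpha^2C.\tag{5}$$

This suffices. Let $S=S(y)$. By Lemma IV.3, $C\le4F(y)\le32W_g(S)$. If $W^*\le\alpha C$, output $S$. By (1) and Lemma IV.4,
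$$OPT_g\le\alpha C+96\alpha W_g(S)+6\alpha C\le320\alpha\,W_g(S).$$
Otherwise output $\{v^*\}$, for which $OPT_g\le W^*+\alpha^2C\le(1+\alpha)W^*$. The choice does not depend on $g$.

*Arbitrary costs and weights.* Take $\alpha=\lceil\sqrt k\rceil$ and $z=y^1$. Unmatched pairs have $z_{ij}<k/\alpha\le\alpha$, so $\Delta\le2\alpha C$ by (4). Also $W_g(O)\le kW_{max}(O)\le\alpha^2C$.

*Unit costs or unit weights.* Here the self-loops give $C\ge kw(V)/(2n)$. With unit costs, select the $k$ heaviest nodes. With unit weights, select a feasible subset of $U$ of size $\max\{1,k-1\}$. Put
$$J=\lceil\log_2(2+k^2/n)\rceil,\qquad\alpha=\Big\lceil\sqrt{2(J+1)n/k}\Big\rceil.$$
Then $(J+1)w(V)\le\alpha^2C$, which implies the second part of (5). Also $2^J\alpha^2\ge k$. Obtain $z$ from Lemma IV.2 with
$$G_j(z)=\sum_i\Big(u_{ij}\tau_\alpha(z_{ij})+\frac{2w_i}\alpha\,\psi_{\alpha,J}(z_{ij})\Big).$$
By Lemma IV.1, we may take $R=2\alpha C+4(J+1)w(V)/\alpha\le6\alpha C$.

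We check that each node $i$ contributes at least as much to $\sum_{j\in O}G_j(z)$ as to $\Delta$. If all its unmatched pairs have $z_{ij}\le\alpha$, the first term suffices. Otherwise some unmatched pair satisfies
$$\alpha<z_{ij}<D:=O_{ij}/\alpha\le2^J\alpha.$$
Each of the $O_{ij}$ nodes $a\in O$ with $w_{ai}\ge w_{ji}$ has $z_{ia}\le D$. By (2), their second terms total at least $O_{ij}\cdot\frac{2w_i}{\alpha}\cdot\frac1{2D}=w_i$. This proves (5).

The first bound is $O(n^{1/4})$ when $k\le\sqrt n$, and the second is $O(n^{1/4})$ when $k\ge\sqrt n$. ∎

### B. Lower Bounds

One construction serves for both single selections and portfolios.

**Lemma V.2.** Let $m\ge2$ be a power of two with $m^2\le k$ and $\rho:=n/(km^2)\ge1$. There is an instance with $n$ nodes, unit costs and weights, and budget $k$, on which every portfolio of size
$$L\le\max\big\{\rho,\ (2\rho)^{11k/m^3}\big\}$$
has price at least $m/29$. This holds even if every node uses max or sum.

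*Proof:* Let $q=\lfloor k/m^2\rfloor\ge k/(2m^2)$. Let $M=m^d$ be the largest power of $m$ with $kM\le n/2$. Then $d\ge1$ and $M>m\rho/2$. Choose $M$ distinct affine hyperplanes in $\mathbb F_m^d$, out of the $m(M-1)/(m-1)$ that exist. Each contains a $1/m$ fraction of the points, and any two share at most a $1/m^2$ fraction.

The instance has $q$ disjoint *sites*. A site has $\lfloor n/(2qM)\rfloor$ target nodes at each point of $\mathbb F_m^d$, and a group of $m^2$ sensor nodes for each chosen hyperplane. Each sensor has an edge of weight $1/m^2$ to every target of its site that lies on its hyperplane. There are at most $n/2$ sensors, and the number $N$ of targets lies in $[n/4,n/2]$. Add isolated nodes to reach $n$ nodes.

Choose one *hidden* group in each site, independently and uniformly. Targets of hidden groups use sum, and all other nodes use max. The union $O$ of the hidden groups is feasible, so $OPT_g\ge N/m$.

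For a feasible set $S$, put $X_S=|S\cap O|/m^2$. The selected nodes contribute at most $k$ to $W_g(S)$. Unselected targets that use max contribute at most $N/m^2$. A hidden sensor reaches $N/(qm)$ targets that use sum, and any other sensor reaches at most $N/(qm^2)$ of them. Hence
$$W_g(S)\le k+\frac N{m^2}+\frac{kN}{qm^4}+\frac{NX_S}{qm}\le\frac Nm\Big(\frac7m+\frac{X_S}q\Big).$$
It remains to choose the hidden groups so that $X_S\le22q/m$ throughout the portfolio.

The variable $X_S$ is a sum of $q$ independent variables in $[0,1]$, and
$$\mathbb EX_S\le\frac{k}{m^2M}\le\frac{4q}{m\rho}.$$
If $L\le\rho$, then $\mathbb E\max_SX_S\le4q/m$, which suffices. Otherwise apply the Chernoff bound $\Pr[X\ge x]\le(e\,\mathbb EX/x)^x$ with $x=22q/m\ge11k/m^3$. Since $4e<11$, this gives
$$\Pr[X_S\ge x]<(2\rho)^{-11k/m^3}\le1/L.$$
A union bound finishes the proof. ∎

If prob replaces sum, the estimate of $W_g(S)$ remains valid and $OPT_g\ge(1-1/e)N/m$. So the same bound holds up to a constant.

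**Theorem V.3.** The following hold even if every node uses max or sum.

(a) For every $k\le\sqrt n$, there is an instance with unit costs and weights on which every portfolio of at most $n/k^2$ selections has price $\Omega(\sqrt k)$. In particular, for $k=\lfloor\sqrt n\rfloor$, every single selection has price $\Omega(n^{1/4})$.

(b) With arbitrary costs and weights, there is an instance on which every single selection has price $\Omega(\sqrt n)$.

*Proof:* For (a), we may assume $k\ge4$. Apply Lemma V.2 with the largest power of two $m\le\sqrt k$, noting that $\rho\ge n/k^2$.

For (b), let $B=k=n-2$. Take $k$ sensors of cost $1$ and weight $1/k$. Each has an edge of weight $1/k$ to a single target of weight $k$ and cost $B+1$. Add an isolated node of cost $B$ and weight $\sqrt k$. Selecting the isolated node gives $\sqrt k$, while the optimum under sum is at least $k$. Any other selection gives at most $2$ under max, while the optimum is at least $\sqrt k$. ∎

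Theorems V.1 and V.3 determine the worst-case price for all four combinations of unit or arbitrary costs and weights listed in [1]. Splitting the budget between max and sum does not attain it.

**Theorem V.4.** Any algorithm that makes each of its $k$ choices greedily, according to max or to sum, has price $\Omega(\sqrt n)$ on an infinite family of instances with unit costs and weights.

*Proof:* Let $k\ge2$, and take three sets $A_1,A_2,A_3$ of $k$ sensors each. Every sensor of $A_1$ has edges of weight $1/k$ to a common set of $k^2$ targets. Every sensor of $A_2$ has edges of weight $1/k$ to another common set of $k^2+k$ targets. Every sensor of $A_3$ has an edge of weight $1$ to a private target. Thus $n=2k^2+5k$.

A target gains at most $1$, while an unselected sensor of $A_3$ gains $2$, so no target is chosen. A sum step always chooses from $A_2$. A max step never chooses a second sensor of $A_1$. Let the targets of $A_1$ use sum and all other nodes use max. The algorithm obtains at most $4k+1$, while $A_1$ obtains more than $k^2$. ∎

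## VI. PRICE OF A PORTFOLIO

By Theorem V.3, as many as $n/k^2$ selections can be no better than one, up to a constant. We now show that $n+2$ selections lower the exponent.

### A. Upper Bound

**Theorem VI.1.** For arbitrary costs and weights and any integer $1\le h\le k$, there is a portfolio of at most $(n+1)^h+1$ selections with price
$$O\Big(\big((k/h)\log(2k/h)\big)^{1/3}\Big).$$
There is also one of at most this size whose price for regular rules is $O((k/h)^{1/3})$. Each selection is computable in polynomial time.

*Proof:* For the second statement, first round all positive edge weights down to powers of two. For regular rules this changes the value of every set by a factor of at most two. It therefore suffices to analyze the rounded instance.

*Parameters.* Let $r=h/k$, $J=\lceil\log_2(16/r)\rceil$ and $\psi=\psi_{1,J}$. Let $H=16$ for the rounded instance and $H=2(J+1)$ otherwise. Put
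$$\alpha=\max\{6,\lceil(H/r)^{1/3}\rceil\},\qquad\lambda=\frac1{r\alpha}.$$
Then $\lambda H\le\alpha^2$ and $1/r\le\alpha^3$. We prove that the price is $O(\alpha)$.

*The portfolio.* Let $y^1$ satisfy (4) for this $\alpha$. By Lemmas IV.1 and IV.2, we can find $y^2\in P$ with
$$\sum_i\sum_{j\in O}u_{ij}\psi(y^2_{ij})\le HC\quad\text{for every feasible }O\subseteq U.\tag{6}$$

For every multiset $T$ of at most $h$ nodes of $U$, we compute two more vectors. First, reweight the nodes by
$$\pi_i^T=\sum_{a\in T}u_{ia}\psi(y^2_{ia}).$$
These weights favor nodes that $T$ covers well and at which $y^2$ has few equally good sensors. Lemmas IV.1(a) and IV.2 give $y^T\in P$ with
$$\sum_i\sum_{j\in O}\pi^T_i\tau_\lambda(y^T_{ij})\le2\lambda\sum_i\pi_i^T\quad\text{for every feasible }O\subseteq U.\tag{7}$$

Second, let $z^T$ minimize over $P$ the function
$$Z_T(z)=\sum_iw_i\int_0^1\ \max_{j\in U:\,w_{ji}\ge\theta}\Big(T_{ij}-1-\frac{z_{ij}}\lambda\Big)^+d\theta.$$
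Here $x^+=\max\{x,0\}$, and an empty maximum is $0$. The function is a nonnegative combination of polynomially many maxima of affine functions, so this is a linear program.

The portfolio consists of $\{v^*\}$ and the sets $S(x^T)$, where
$$x^T=\tfrac1{10}\big(y^*+y^1+y^2+y^T+z^T\big).$$
There are at most $(n+1)^h$ multisets $T$. By Lemma IV.3,
$$C\le10F(x^T)\le80W_{max}(S(x^T))\quad\text{for every }T.\tag{8}$$

*Sampling the optimum.* Fix a profile and a set $O$ as in (1). Form $T$ by $h$ independent draws. Each draw returns each node of $O$ with probability $1/k$, and returns nothing with the remaining probability. Then $T_{ij}$ is binomial with mean $rO_{ij}$.

We apply Lemma IV.4 to $x^T$ with $\beta=340\alpha$. For an unmatched pair, each $\xi\in\{y^1,y^2,y^T,z^T\}$ satisfies
$$\mathbb E\min\{\xi_{ij},O_{ij}\}<\frac{O_{ij}}{34\alpha}.\tag{9}$$
In particular, $y^1_{ij}$ and $y^2_{ij}$ are less than $O_{ij}/\alpha$. We bound the sum of $u_{ij}$ over unmatched pairs in three cases.

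*Case 1: $O_{ij}\le\alpha^2$.* Here $y^1_{ij}\le\alpha$. By (4), these pairs total at most $2\alpha C$.

*Case 2: $\alpha^2<O_{ij}\le16/r$.* Since $1-e^{-x}\ge x/(1+x)$,
$$\Pr[T_{ij}\ge1]\ge1-e^{-rO_{ij}}\ge rO_{ij}/17.$$
Since $\lambda\le\alpha^2<O_{ij}$, (9) and Markov's inequality give
$$\Pr[y^T_{ij}>\lambda]\le\frac{O_{ij}}{34\alpha\lambda}=rO_{ij}/34.$$
So with probability at least $rO_{ij}/34$, both $T_{ij}\ge1$ and $y^T_{ij}\le\lambda$ hold.

In that event some $a\in T$ has $w_{ai}\ge w_{ji}$. It satisfies $u_{ia}\ge u_{ij}$ and $y^2_{ia}\le y^2_{ij}<O_{ij}/\alpha$. By (2) with $D=O_{ij}/\alpha\in[1,2^J]$, we get $\pi_i^T\ge u_{ij}\alpha/(2O_{ij})$. The factors $O_{ij}$ cancel:
$$\mathbb E\big[\pi_i^T\tau_\lambda(y^T_{ij})\big]\ge r\alpha u_{ij}/68.$$
On the other hand, (6) gives $\mathbb E\sum_i\pi_i^T\le rHC$. Taking expectations in (7) shows that the pairs of this case total at most
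$$136\lambda HC/\alpha\le136\alpha C.$$

*Case 3: $O_{ij}>16/r$.* We first show that
$$\mathbb EZ_T(O)\le30C/\alpha^2.\tag{10}$$
Fix $i$ and $\theta$. The integrand vanishes if $O[i,\theta]=0$. Otherwise order $O$ by nonincreasing edge weight into $i$. Let $\mathcal E_s$ be the event that at least $s$ draws fall among the first $\lfloor s\lambda\rfloor$ nodes in this order. Then
$$\Pr[\mathcal E_s]\le\binom hs\Big(\frac{s\lambda}k\Big)^s\le(er\lambda)^s=(e/\alpha)^s.$$
Suppose the maximum in the integrand is positive and attained at $a$, and let $s=T_{ia}$. Then $s\ge2$ and $O_{ia}<s\lambda$. So $\mathcal E_s$ occurs, and the maximum is at most $s-1$. Since $e/\alpha\le1/2$, the expected integrand is at most
$$\sum_{s\ge2}(s-1)(e/\alpha)^s\le4e^2/\alpha^2\le30/\alpha^2.$$
Integrating and using $W_{max}(O)\le C$ proves (10).

Now take an unmatched pair of this case. By Chebyshev's inequality, $\Pr[T_{ij}<rO_{ij}/2]\le1/4$. By (9), $\Pr[z^T_{ij}>O_{ij}/(4\alpha)]\le1/4$. So with probability at least $1/2$,
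$$T_{ij}-1-z^T_{ij}/\lambda\ \ge\ rO_{ij}/4-1\ \ge\ rO_{ij}/8.\tag{11}$$

Fix $T$, $i$ and $\theta$. Consider the pairs $(i,j)$ of this case that satisfy (11) and have $w_{ji}\ge\theta$. If there are any, let $j^*$ have the lightest edge among them. Their number is at most $O_{ij^*}$. By (11), this is at most $8/r$ times the integrand of $Z_T(z^T)$.

Integrating over $\theta$ and summing with weights $w_i$, the pairs satisfying (11) have total $u_{ij}$ at most $(8/r)Z_T(z^T)\le(8/r)Z_T(O)$. Taking expectations and using (10), the pairs of this case total at most
$$\frac{480C}{r\alpha^2}\le480\alpha C.$$

*Combining the cases.* We have $\Delta\le618\alpha C$. By (1), Lemma IV.4 and (8),
$$OPT_g\le W^*+(24\cdot340+618\cdot80)\,\alpha\,\max_TW_g(S(x^T)).$$
Hence the price is $O(\alpha)$. ∎

**Corollary VI.2.** If the costs are unit or the node weights are unit, a portfolio of at most $n+3$ selections with price $O(n^{1/5}\log^{2/5}n)$ can be computed in polynomial time.

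*Proof:* Combine the portfolio of Theorem VI.1 for $h=1$ with the selection of Theorem V.1. Their prices $p_1$ and $p_2$ satisfy $p_1^3=O(k\log n)$ and $p_2^2=O((n/k)\log n)$. So $\min\{p_1,p_2\}^5=O(n\log^2n)$. ∎

### B. Lower Bounds

**Theorem VI.3.** The following hold with unit costs and weights, even if every node uses max or sum.

(a) For every $k\le\sqrt n$ and $h\ge1$, there is an instance on which every portfolio of at most $n^h$ selections has price $\Omega((k/h)^{1/3})$.

(b) For every $n$ and $L\ge2$, there is an instance, with a suitable budget, on which every portfolio of at most $L$ selections has price $\Omega((n/\log L)^{1/5})$.

*Proof:* In each part we apply Lemma V.2 with the largest power of two $m$ not exceeding a stated value. If that value is less than $2$, the claim is trivial.

For (a), take $m\le(k/h)^{1/3}$. Then $km^2\le k^{5/3}\le n^{5/6}$, so $\rho\ge n^{1/6}$. Also $k/m^3\ge h$. Hence $(2\rho)^{11k/m^3}\ge n^h$.

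For (b), take $m\le(n/\log_2L)^{1/5}$ and $k=\lfloor n/m^2\rfloor$. Then $m^2\le k$, $\rho\ge1$ and $11k/m^3\ge n/m^5\ge\log_2L$. ∎

Since $(n+1)^h+1\le n^{2h}$ for $n\ge2$, these results give the remaining entries of Table I.

Part (a) also limits what can be gained by measuring the rules. A deterministic procedure that knows the graph and receives $b$ bits about the profile can output at most $2^b$ selections. For large $k\le\sqrt n$, a constant price therefore requires $b=\Omega(k\log n)$. Up to a constant, that is enough bits to name the optimal set.

## VII. CONCLUSION

We determined what pairwise coverage values guarantee when every node aggregates them by its own unknown rule satisfying (R1)–(R3). For one selection, the optimal worst-case price is $\Theta(n^{1/4})$ if costs or weights are uniform, and $\Theta(\sqrt n)$ if both are arbitrary. For $k\le\sqrt n$, the exponent of $k$ is $1/2$ for portfolios of size up to $n/k^2$. It falls to $1/3$ by size $n+2$, and stays there for every polynomial size.

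The price for portfolio sizes between $n/k^2$ and $n$ remains open. We also do not know whether the logarithmic factor in Theorem VI.1 is needed for rules that are not regular. Our analysis is worst-case and its constants are not optimized, so it would be useful to test the selections on measured sensor data.
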